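# Ekeland's variational principle for games on networks: approximate equilibria with and without dictated constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games of finitely many players in Hilbert spaces, with bounded closed convex strategy sets, convex individual costs and bilinear pairwise couplings. Assuming that every coupling operator is zero or has infinite rank, we determine the networks on which all such games have approximate equilibria in the sense of Ekeland. If transitive convex constraints may be dictated, each strongly connected component must either have a weighted potential or consist of clusters that are weighted zero-sum modulo compact operators. Without constraints, exactly one further class appears, made up of certain zero-sum games between two teams. The proof rests on a saddle version of Ekeland's principle, which needs compactness only in the interaction of the two variables, and on a smooth min–max problem with no approximate stationary point.

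*Key words and phrases.* Ekeland's variational principle, quasi-equilibrium problem, generalized Nash equilibrium problem, polymatrix game, saddle point.

## 1. Introduction

Ekeland's variational principle [9] supplies approximate minimizers when there is no compactness to supply exact ones. It has been carried over to equilibrium problems for bifunctions that satisfy a triangle inequality [4] or are cyclically antimonotone [6]. In both cases the bifunction dominates the increments of a single function, and the principle is applied to that function.

Recently, Chaipunya, Chuensupantharat and Sanguansuttigul [7], building on the graphical principle of [1], treated quasi-equilibrium problems whose constraint map comes from a graph. They applied this to games with transitive constraints handed down by a dictator. Their costs have the form $\theta_i(x_i)+\eta_i(x_{-i})$, so no player affects the preferences of another. This leaves a basic question: *which interactions between players are compatible with Ekeland's principle?*

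In finite dimension, Rosen's theorem [14] gives exact equilibria for all continuous convex games. In Hilbert space, even a bilinear interaction need not be weakly continuous. The closest converse theorem that we know is due to Ernst and Théra [10]: a linear variational inequality is solvable on every bounded closed convex set if and only if its operator is pseudomonotone in the sense of Brezis. It concerns exact solutions of one inequality, and so does not measure the reach of Ekeland's principle.

In this paper we answer the question for any number of players with convex individual costs and bilinear couplings in Hilbert spaces, provided that no coupling has finite positive rank (Theorem 5.1). With dictated constraints, the only sources of approximate equilibria are potentials, as in [13], and a layered form of Rosen's weighted monotonicity. Without constraints there is exactly one more: a zero-sum game between two teams in which noncompact cooperation inside one team is never noncompactly connected to noncompact cooperation inside the other. One shared linear inequality can destroy this third source. Team games of related kinds, with finitely many actions, appear in [5, 15].

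Section 3 contains the two analytic results behind the classification, and Section 4 derives three problems without approximate solutions. Several ideas there are borrowed. Theorem 3.1 is a linking argument in the tradition of [2], and we apply it through a dual action as in [8]. Lemma 3.2 pushes a zero to infinity along a bounded curve, as in the construction of Lipschitz maps without approximate fixed points [12]. In Theorem 3.3 we run many copies of a min–max gadget with regularizing weights in arithmetic progression. This device comes from the finite-dimensional hardness proof of Bernasconi and Castiglioni [3].

## 2. Preliminaries

All Hilbert spaces are real. A *domain* is a nonempty bounded closed convex set.

A *network* $A$ consists of Hilbert spaces $H_1,\dots,H_k$ and bounded operators $A_{ij}:H_j\to H_i$ with $A_{ii}=0$. We write $(Ax)_i=\sum_jA_{ij}x_j$. A *game on $A$* is given by domains $C_i\subseteq H_i$ and lower semicontinuous convex functions $\theta_i:C_i\to\mathbb R$. Player $i$ has the cost
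$$c_i(x)=\theta_i(x_i)+\langle (Ax)_i,x_i\rangle ,\qquad x\in C:=\textstyle\prod_iC_i .$$
Adding a term $\eta_i(x_{-i})$ would change nothing below.

A *dictated game* also has a map $K:C\rightrightarrows C$ whose values are domains and which is transitive, that is, $y\in K(x)$ implies $K(y)\subseteq K(x)$. A constant $K$ is a shared constraint, and the game is *unconstrained* if $K\equiv C$. A point $x\in K(x)$ is an *$\varepsilon$-Ekeland equilibrium* if
$$c_i(y_i|x_{-i})+\varepsilon|y_i-x_i|\ge c_i(x)\quad\text{whenever }(y_i|x_{-i})\in K(x).$$
It is an *$\varepsilon$-Nash equilibrium* if this holds with $\varepsilon$ in place of $\varepsilon|y_i-x_i|$. Since $C$ is bounded, Ekeland equilibria for all $\varepsilon>0$ yield Nash equilibria for all $\varepsilon>0$.

We draw an *arc* $j\to i$ if $A_{ij}\ne0$, and call it *essential* if $A_{ij}$ is not compact. A *component* is a strongly connected component of the graph of arcs. A *cluster* is a strongly connected component of the graph of essential arcs.

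A *signed potential* on a component $I$ is a family of nonzero reals $d_i$ with
$$d_iA_{ij}=d_jA_{ji}^*\qquad(i,j\in I).$$
The players with $d_i>0$ then minimize, and those with $d_i<0$ maximize, one and the same function. We consider three conditions on $I$.

- **(Z)** Every cluster $J\subseteq I$ has weights $d_i>0$ such that $d_iA_{ij}+d_jA_{ji}^*$ is compact for all $i,j\in J$.
- **(P)** There is a signed potential on $I$ with all $d_i>0$.
- **(S)** There is a signed potential on $I$ such that no cluster contains both an essential arc between two positive players and an essential arc between two negative players.

Clearly (P) implies (S).

We use two classical results. By Ekeland's principle [9], if $P$ is lower semicontinuous and bounded below on a complete metric space and $\varepsilon>0$, then some $z$ satisfies $P(y)+\varepsilon d(y,z)\ge P(z)$ for all $y$. By Ky Fan's inequality [11], if $\Phi(x,y)$ is weakly upper semicontinuous in $x$, convex in $y$ and zero on the diagonal of a domain, then $\Phi(z,\cdot)\ge0$ for some $z$.

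A function on a Hilbert space is *regular* if it is $C^\infty$ and each of its derivatives is bounded on bounded sets. For a domain $D$, a point $x\in D$ and a vector $v$, put
$$\operatorname{gap}_D(x,v)=\sup_{y\in D}\langle v,x-y\rangle\ge0 .$$
The gap is Lipschitz in $v$, and on a product of domains it is the sum of the gaps of the factors. When we argue along a sequence, we pass to a subsequence on which the finitely many bounded real quantities in question converge, and we denote their limits by the same letters.

## 3. Ekeland's variational principle for saddle functions

When $Y=\{0\}$, the following theorem is the approximate Fermat rule. It assumes no compactness in the dependence of $\nabla_xG$ on $x$ or of $\nabla_yG$ on $y$.

**Theorem 3.1.** *Let $X,Y$ be Hilbert spaces and let*
$$F(x,y)=\tfrac12|x|^2-\tfrac12|y|^2+G(x,y),$$
*where $\nabla G$ is bounded and Lipschitz. Suppose that $\nabla_yG(B\times M)$ is relatively compact whenever $B\subseteq X$ is bounded and $M\subseteq Y$ is compact. Then $\inf|\nabla F|=0$.*

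*Proof.* Suppose that $|\nabla F|\ge2c>0$ everywhere. Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla F$ and put $\tau=1/(2\Lambda)$. For a finite-dimensional subspace $E\subseteq Y$ and a bounded continuous map $b:X\times E\to E$, put
$$Z(b)=\{(x,y)\in X\times E: y=b(x,y)\},\qquad m(b)=\inf_{Z(b)}F .$$
By Brouwer's theorem, $Z(b)$ contains a point with $x=0$. Hence $m(b)\le\sup_yF(0,y)<\infty$. For $E=\{0\}$ we have $m(0)>-\infty$. So it suffices to construct, from any $(E,b)$, a pair $(E',b')$ with $m(b')\ge m(b)+\tau c^2/2$.

Let $M\subseteq E$ be a closed ball containing the range of $b$, and let $B=\{x:|x|\le c+\sup|\nabla G|\}$. Choose a finite-dimensional $E'\supseteq E$ such that every point of $\nabla_yG(B\times M)$ is within $c$ of $E'$. Let $F'$ be the restriction of $F$ to $X\times E'$. On $Z(b)$ we have $|\nabla F'|\ge c$. For $x\in B$ this follows from the choice of $E'$, and for $x\notin B$ from $|\nabla_xF|\ge c$.

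The map $\Theta=\mathrm{id}+\tau\nabla F'$ is a homeomorphism of $X\times E'$, and
$$F(\Theta z)\ge F(z)+\tfrac\tau2|\nabla F'(z)|^2 .$$
With $P_E$ and $P_{E'}$ the orthogonal projections, define a bounded continuous map $b'$ by
$$b'(\Theta z)=(1-\tau)\,b(x,P_Ey)+\tau P_{E'}\nabla_yG(z),\qquad z=(x,y).$$
The second coordinate of $\Theta z$ is $(1-\tau)y+\tau P_{E'}\nabla_yG(z)$. Therefore $Z(b')=\Theta(Z(b))$, and the required inequality follows. ∎

The next lemma is the source of all our counterexamples.

**Lemma 3.2.** *There are a domain $D$ in a separable Hilbert space, regular functions $\psi,f,g$ and a number $c\in(0,1)$ such that*
$$\operatorname{gap}_D\big(\xi,\nabla\psi(\xi)+t\nabla g(\xi)+e\big)\ge c \tag{3.1}$$
*whenever $\xi\in D$, $|t-f(\xi)|\le3c$ and $|e|\le c$.*

*Proof.* It suffices to bound the gap of $V=\nabla\psi+f\nabla g$ away from zero.

*Step 1: a tube.* Let $\gamma(s)=(e^{-(s-n)^2}-e^{-n^2})_{n\in\mathbb Z}\in\ell^2(\mathbb Z)$. Then $\gamma(0)=0$, and $\gamma$ is bounded together with each of its derivatives. For $s<s'$, the coordinate $n$ with $1\le s-n<2$ shows that
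$$|\gamma(s)-\gamma(s')|\ge c_0\min(s'-s,1)$$
for some $c_0\in(0,1)$. In particular, $|\gamma'|\ge c_0$.

Let $r>0$ be small and let $u$ be at distance less than $r$ from the curve. The parameters $s$ with $|u-\gamma(s)|<r$ lie in a short interval, on which $|u-\gamma(s)|^2$ is uniformly convex. So $u$ has a unique nearest point $\gamma(\sigma)$, and $w=u-\gamma(\sigma)$ is orthogonal to $\gamma'(\sigma)$. By the implicit function theorem, $\sigma$ and $w$ are smooth on this tube with bounded derivatives, and
$$\nabla|w|^2=2w,\qquad \nabla\sigma=\frac{\gamma'(\sigma)}{|\gamma'(\sigma)|^2-\langle w,\gamma''(\sigma)\rangle}.$$
We may assume that $m:=\langle\nabla\sigma,\gamma'(\sigma)\rangle\ge\frac12$.

*Step 2: the functions.* Write $\xi=(z,u)\in\mathbb R\times\ell^2(\mathbb Z)$. Take a smooth $\eta$ with $\eta(z)=0$ for $z\le2$ and $\eta(z)=2$ for $z\ge3$. Over the tube put
$$\ell=\tanh\sigma-\eta(z),\qquad N=|w|^2+\ell^2,\qquad v=w+\ell\gamma'(\sigma),$$
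and put $N=+\infty$ elsewhere. Then $|v|^2\ge c_0^2N$. For $z\le2$ and small $N$ we have $u-v=\gamma(\sigma)-\ell\gamma'(\sigma)=O(\sigma^2)=O(N)$. So we can fix $\delta>0$ with $4\delta<\min(r^2,1)$ such that
$$\langle u,v\rangle\ge\tfrac12|v|^2\qquad\text{if } z\le2\text{ and }N\le4\delta. \tag{3.2}$$

Choose smooth functions as follows.

- $\chi$ is nondecreasing, $\chi(N)=N-2\delta$ for $N\le3\delta$, and $\chi$ is constant for $N\ge4\delta$.
- $\beta\ge0$, with $\beta(z)=1$ for $z\le1$ and $\beta(z)=0$ for $z\ge2$.
- $\zeta=\zeta(\ell,N)$ equals $0$ if $\ell^2\le\delta/4$ or $N\ge4\delta$, and equals $1$ if $\ell^2\ge\delta/2$ and $N\le3\delta$.

For a large constant $M$, define the regular functions
$$\psi_0=e^{Mz}\chi(N)+\beta(z)|u|^2,\qquad f=2\zeta\cos\sigma,\qquad g=\zeta\operatorname{sgn}(\ell)\sin\sigma,\qquad \psi=\psi_0-\tfrac12fg .$$
Then
$$V=\nabla\psi_0+\zeta^2\operatorname{sgn}(\ell)\nabla\sigma .$$
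Let $D=[0,4]\times\{|u|\le\sup|\gamma|+\sup|\gamma'|\}$. On $D$, the $z$-component of $V$ is $e^{Mz}(M\chi(N)+O(1))+O(1)$, with bounds independent of $M$. Fix $M$ so that this component is at most $-1$ where $N\le\delta$, and at least $1$ where $N\ge3\delta$.

*Step 3: the gap.* For each $\xi\in D$ we find $\xi'\in D$ with $\langle V(\xi),\xi-\xi'\rangle$ bounded below by a positive constant.

If $N\le\delta$, then $z\le3$, and we take $\xi'=(z+1,u)$. If $N\ge3\delta$ and $z\ge1$, we take $\xi'=(z-1,u)$. If $N\ge4\delta$ and $z\le1$, we take $\xi'=(z,0)$. This gives $2|u|^2$, which is bounded below because $N<4\delta$ on a fixed neighbourhood of $u=0$.

In the remaining cases $\delta\le N\le4\delta$, and we take $\xi'=(z,u-v)\in D$. Then
$$\langle V,\xi-\xi'\rangle=2e^{Mz}\chi'(N)\Big(|w|^2+\frac{m\ell^2}{\cosh^2\sigma}\Big)+2\beta\langle u,v\rangle+\zeta^2m|\ell| .$$
By (3.2), all three terms are nonnegative. If $z\le1$, the second is at least $c_0^2\delta$. If $z>1$, then $N\le3\delta$. In that case either $|w|^2\ge\delta/2$ and the first term is at least $\delta$, or $\ell^2\ge\delta/2$ and the third is at least $\frac12\sqrt{\delta/2}$. ∎

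From now on $D,\psi,f,g,c$ are fixed, and $L=1+\sup_D(|f|+|g|)$. We show next that a general smooth saddle function obeys no Ekeland principle, even to first order.

**Theorem 3.3.** *There are domains $C,C'$ in separable Hilbert spaces and a regular function $\Phi$ such that*
$$\inf_{(x,y)\in C\times C'}\Big[\operatorname{gap}_C\big(x,\nabla_x\Phi(x,y)\big)+\operatorname{gap}_{C'}\big(y,-\nabla_y\Phi(x,y)\big)\Big]>0 .$$

*Proof.* Let $V=\nabla\psi+f\nabla g$ and $h(p,q)=\langle V(p),p-q\rangle$. Let $\Gamma$ bound $|V|$, $\|V'\|$ and $|\nabla h|$ on $D$ and $D\times D$. Put $\Delta=\operatorname{diam}D$ and $c_1=c/(\Gamma+2)$, and fix an integer $m$ with $mc_1^2\ge\Delta^2+1$.

Choose smooth functions $s,\varphi:\mathbb R\to[0,1]$ such that $s=0$ on $(-\infty,-c]$, $s=1$ on $[c,\infty)$, $\varphi=0$ on $(-\infty,\Delta^2]$ and $\varphi=1$ on $[\Delta^2+1,\infty)$. For a small $\alpha\in(0,1)$, let $i$ range over the integers with
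$$|i|\le n_0:=\lceil m(1+2L^2\sup|\varphi'|)/\alpha\rceil .$$
The minimizing variable $x$ consists of $\xi\in D$, $t\in[-L,L]$ and points $p_i\in D$. The maximizing variable $y$ consists of points $q_i\in D$. With $n=\sum_i|p_i-q_i|^2$, define
$$\Phi=\psi(\xi)+t\big(g(\xi)+L-2L\varphi(n)\big)+\sum_i\Big[\alpha\, s\big(f(\xi)-t\big)\,h(p_i,q_i)+\frac{i\alpha}{m}|p_i-q_i|^2\Big].$$

Suppose that both gaps tend to zero along a sequence. Put $\delta_i=|p_i-q_i|$ and $\kappa_i=i\alpha/m-2Lt\varphi'(n)$, and write $s$ for $s(f(\xi)-t)$. Then
$$\nabla_{p_i}\Phi=\alpha s\nabla_ph+2\kappa_i(p_i-q_i),\qquad \nabla_{q_i}\Phi=\alpha s\nabla_qh-2\kappa_i(p_i-q_i).$$
Testing the gap of $p_i$ at $q_i$, and that of $q_i$ at $p_i$, gives in the limit
$$|\kappa_i|\,\delta_i\le\Gamma\alpha s. \tag{3.3}$$
The $\kappa_i$ form an arithmetic progression with step $\alpha/m$. Hence
$$\sum_i\delta_i\le2\Delta+2\sum_{j=1}^{2n_0}\frac{\Gamma m}{j}=O\big(\log(2/\alpha)\big).$$
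Now $\nabla_\xi\Phi=\nabla\psi+t\nabla g+e$, where $e=\alpha s'\big(\sum_ih(p_i,q_i)\big)\nabla f$. Thus $\limsup|e|=O(\alpha\log(2/\alpha))$, with a constant independent of the sequence. We fix $\alpha$ so that this bound is less than $c$. By (3.1), $|t-f(\xi)|\ge3c$ in the limit. In particular $s'$ eventually vanishes, and then
$$\partial_t\Phi=g(\xi)+L-2L\varphi(n).$$

Suppose that $t-f(\xi)\ge3c$. Then $s=0$. At most one $\kappa_i$ vanishes, so (3.3) gives $n\le\Delta^2$. Hence $\partial_t\Phi\ge1$, which forces $t=-L<f(\xi)$. This is a contradiction.

Suppose that $f(\xi)-t\ge3c$. Then $s=1$. By the choice of $n_0$, at least $m$ indices satisfy $|\kappa_i|\le\alpha$. For each of them $\nabla_{p_i}\Phi=\alpha(V(p_i)+e_i)$ with $\limsup|e_i|\le(\Gamma+2)\delta_i$, so (3.1) gives $\delta_i\ge c_1$. Hence $n\ge\Delta^2+1$ and $\partial_t\Phi\le-1$. This forces $t=L>f(\xi)$, again a contradiction. ∎

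## 4. Quasi-equilibrium problems

In this section a *problem* has finitely many *agents* $\nu$. Each agent has a variable $x_\nu$ in a domain of a separable Hilbert space, and a Lipschitz *field* $G_\nu(x)$. The joint variable $x$ ranges over a domain $S$, which is the product of the agents' domains unless a shared constraint is specified.

The gap of $\nu$ at $x$ is the gap of $G_\nu(x)$ on the section $\{y_\nu:(y_\nu|x_{-\nu})\in S\}$. A sequence in $S$ is *stationary* if all gaps tend to zero along it. The problem is *obstructed* if it has no stationary sequence. This property survives uniformly small perturbations of the fields, and multiplication of a field by a positive constant.

### 4.1. One agent and a rotation

**Proposition 4.1.** *There is an obstructed problem with one agent, variable $(\xi,s,t)$ with $s,t\in\mathbb R$, and field $\nabla\theta+(0,0,s)$, where $\theta$ is regular.*

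*Proof.* Take the domain $D\times[-L,L]^2$ and
$$\theta=\psi+\tfrac12(s-f)^2+\tfrac12(t-g)^2 .$$
Along a stationary sequence, the $s$-component gives $s-f\to0$. The $t$-component then gives $t-g+s\to0$. So the $\xi$-component is $\nabla\psi+f\nabla g+o(1)$, contrary to (3.1). ∎

### 4.2. Two opposing agents

**Proposition 4.2.** *There is an obstructed problem with two agents and no shared constraint, whose variables are $(x,y')$ and $(\lambda,y)$ with $y',\lambda\in\ell^2$, and whose fields are*
$$\nabla\theta_1(x,y')+(0,\lambda),\qquad \nabla\theta_2(\lambda,y)-(y',0),$$
*where $\theta_1,\theta_2$ are regular.*

*Proof.* Take $C,C',\Phi$ from Theorem 3.3, with $C'\subseteq\ell^2$ contained in the ball of radius $R$. Let $x\in C$, $y\in C'$, $|y'|\le R+1$ and $|\lambda|\le\Lambda$, where $\Lambda>\sup|\nabla_y\Phi(x,y')|$. Put $\theta_1=\Phi(x,y')$ and $\theta_2=\langle\lambda,y\rangle$.

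Along a stationary sequence, the gap of $\lambda$, and the gap of $y'$ tested at $y$, give
$$\langle y-y',\lambda\rangle+\Lambda|y-y'|\to0,\qquad \langle\nabla_y\Phi+\lambda,\,y'-y\rangle\le o(1).$$
It follows that $y-y'\to0$. So $y'$ stays away from the boundary of its ball, and therefore $\nabla_y\Phi+\lambda\to0$. The gaps of $x$ and $y$ now contradict Theorem 3.3. ∎

### 4.3. A shared inequality

Here the second agent is one-dimensional and has an affine field.

**Proposition 4.3.** *For each $\kappa\in\mathbb R$ there is an obstructed problem with two agents and one shared linear inequality, whose variables are $(x,r)$ and $y$ with $r,y\in\mathbb R$, and whose fields are*
$$\nabla\theta(x,r)+(0,y),\qquad \kappa y-r,$$
*where $\theta$ is regular.*

*Proof.* Let $y\in[-L,L]$ and $x=(\xi,t,w)\in D\times[-L-1,L+1]\times[-L,L+1]$. The shared inequality is $y\le w$. Choose $\Lambda$ with $|(\kappa+1)y-g(\xi)+t|\le\Lambda-1$ on these sets.

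Let $\rho_0$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1$ on $[c,\infty)$. Put
$$\rho=2\Lambda\,\rho_0\big(t-f(\xi)\big),\qquad R=g(\xi)-t+\Lambda-\rho .$$
Choose $\delta>0$ so small that $(2L+1)|\nabla\rho|\le c/2$ wherever $\rho\le2\delta$ on the domain. Let $|r|\le L+\sup|R|$ and
$$\theta=\psi(\xi)+\tfrac12t^2+(\rho-\delta)w+\tfrac12(r-R)^2 .$$

Along a stationary sequence we have $r-R+y\to0$. So, up to $o(1)$, the $(\xi,t)$-component of the first field is
$$(\nabla\psi+y\nabla g,\ t-y)+(w-y)\nabla\rho,$$
and the second field is $(\kappa+1)y-g+t-\Lambda+\rho$.

Testing the gap of $w$ at $y$ gives $(\rho-\delta)(w-y)\le0$ in the limit. Hence $|(w-y)\nabla\rho|\le c/2$ eventually. It follows that $|t-y|\le c/2$ and, by (3.1), that $|y-f(\xi)|\ge3c$.

If $y-f(\xi)\ge3c$, then $\rho=2\Lambda$ and the second field is at least $1$. The shared inequality never prevents $y$ from decreasing, so $y=-L<f(\xi)$. This is a contradiction.

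If $f(\xi)-y\ge3c$, then $\rho=0$. The $w$-component of the first field is $-\delta$, so $w=L+1$ and the shared inequality does not restrict $y$. The second field is at most $-1$, so $y=L>f(\xi)$. This is again a contradiction. ∎

## 5. Generalized Nash equilibrium problems

We can now state the main result.

**Theorem 5.1.** *Let $A$ be a network in which every $A_{ij}$ is zero or has infinite rank.*

1. *Every unconstrained game on $A$ has an $\varepsilon$-Ekeland equilibrium for every $\varepsilon>0$ if and only if every component satisfies* (Z) *or* (S).
2. *Every dictated game on $A$ has an $\varepsilon$-Ekeland equilibrium for every $\varepsilon>0$ if and only if every component satisfies* (Z) *or* (P).

*The "if" parts hold without the rank assumption. When the condition in either part fails, some game of the corresponding kind, with constant $K$, has no $\varepsilon$-Nash equilibrium for some $\varepsilon>0$.*

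### 5.1. Existence of approximate equilibria

A chain of values of $K$ has a common point $x$ by weak compactness, and $K(x)$ is then a lower bound for the chain. So Zorn's lemma gives a minimal value $S$. By transitivity, $K(z)=S$ for all $z\in S$. We may therefore assume that $K\equiv S$.

Order the components $I_1,I_2,\dots$ so that no arc goes from a later component to an earlier one, and put $S_0=S$. At step $q$, the strategies of the earlier components are fixed throughout $S_{q-1}$. Their contributions to the costs in $I=I_q$ are linear, and we absorb them into the $\theta_i$. We shall find an $\varepsilon$-Ekeland equilibrium $z$ for the players of $I$, with the projection $S'$ of $S_{q-1}$ onto their coordinates as shared constraint. We then put $S_q=\{x\in S_{q-1}:x_I=z\}$.

The last of these sets consists of one point. This point is an $\varepsilon$-Ekeland equilibrium, because a feasible deviation by a player of $I_q$ stays in $S_{q-1}$. It remains to find $z$. In what follows, $A$ is restricted to $I$.

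*Case* (P). Apply Ekeland's principle on $S'$, with parameter $\varepsilon\min d_i$, to
$$\sum_id_i\big(\theta_i(x_i)+\tfrac12\langle(Ax)_i,x_i\rangle\big).$$
A deviation by player $i$ changes this function by $d_i$ times the change in $c_i$.

*Case* (Z). Number the clusters $J_1,J_2,\dots$ in $I$ so that no essential arc goes from a later cluster to an earlier one. Fix $\delta>0$ and put $D_i=\tau^ad_i$ for $i\in J_a$. Consider the quadratic form
$$\sum_iD_i\langle(Ax)_i+\delta x_i,\,x_i\rangle .$$
The couplings inside a cluster, and those from later clusters to earlier ones, contribute compact forms. In the variables $\tau^{a/2}x_i$, the remaining couplings have size $O(\tau^{1/2})$. For small $\tau$ they are dominated by the term containing $\delta$. The form is then the sum of a compact form and a nonnegative form, so it is weakly lower semicontinuous on $S'$.

Ky Fan's inequality gives $z\in S'$ such that
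$$\sum_iD_i\big[\theta_i(y_i)-\theta_i(z_i)+\langle(Az)_i+\delta z_i,\,y_i-z_i\rangle\big]\ge0\qquad(y\in S').$$
For small $\delta$, this $z$ is an $\varepsilon$-Ekeland equilibrium.

*Case* (S), *without constraints.* Here $S'=\prod_{i\in I}C_i$. Arcs and essential arcs are symmetric, so couplings between different clusters are compact. Let $I^+$ be the union of the clusters with no essential arc between negative players, and let $I^-=I\setminus I^+$. Write $H=H^+\oplus H^-$ for the corresponding splitting of $\bigoplus_{i\in I}H_i$.

Call the negative players of $I^+$ and the positive players of $I^-$ *passive*. By (S), all couplings between passive players are compact. Fix $\delta>0$. Put $\mu_i=\nu_i=\delta$ for the passive players, and $\mu_i=-\nu_i=\Lambda$ for the others. Consider the self-adjoint operator
$$(B\xi)_i=d_i\big((A\xi)_i+\nu_i\xi_i\big).$$
Delete from $B$ the compact blocks that join distinct passive players or join $H^+$ to $H^-$. For large $\Lambda$, what remains is negative semidefinite on $H^+$ and positive semidefinite on $H^-$. Hence
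$$B=-R_+^2+R_-^2-T_+^2+T_-^2,$$
where $R_\pm$ is self-adjoint on $H^\pm$ and zero on $H^\mp$, and $T_\pm$ are compact self-adjoint operators on $H$.

Let $X=H^+\times H$ and $Y=H^-\times H$. Define $L_+:X\to H$ and $L_-:Y\to H$ by $L_\pm(u,v)=R_\pm u+T_\pm v$, so that
$$B=-L_+L_+^*+L_-L_-^* .$$
Extend $\theta_i$ by $+\infty$ outside $C_i$, and let $\phi_i$ be the convex conjugate of $\theta_i+\frac{\mu_i}2|\cdot|^2$. Its gradient is Lipschitz and takes values in $C_i$. Put
$$p=L_+x+L_-y,\qquad G(x,y)=-\sum_id_i\,\phi_i(-p_i/d_i),\qquad \xi_i=\nabla\phi_i(-p_i/d_i).$$
Then $\nabla G=(L_+^*\xi,L_-^*\xi)$ is bounded and Lipschitz.

The $H^-$-part of $\xi$ depends continuously on the $H^-$-part of $p$, and the latter depends on $x$ only through $T_+$. Since $T_+$ and $T_-$ are compact, $\nabla_yG=(R_-\xi,T_-\xi)$ satisfies the hypothesis of Theorem 3.1.

We obtain a sequence along which $x+L_+^*\xi\to0$ and $y-L_-^*\xi\to0$. Therefore $p-B\xi\to0$. Since $-p_i/d_i\in\partial\theta_i(\xi_i)+\mu_i\xi_i$, we get
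$$-(\mu_i+\nu_i)\xi_i+o(1)\in\partial\theta_i(\xi_i)+(A\xi)_i .$$
As $\mu_i+\nu_i\in\{0,2\delta\}$, a small $\delta$ yields an $\varepsilon$-Ekeland equilibrium. This proves the "if" parts of Theorem 5.1.

### 5.2. Realizing problems inside a network

A *piece* for an ordered pair of players $(i,j)$ is a pair $(u,v)\in H_i\times H_j$. Its *value* is
$$\big(\langle A_{ij}v,u\rangle,\ \langle A_{ji}u,v\rangle\big)\in\mathbb R^2 .$$
Two pieces are *independent* if each vector of one is orthogonal to each vector of the other, both for the inner products (when they lie in the same $H_i$) and for all coupling forms. Independence from finitely many given pieces imposes finitely many linear conditions on $u$ and on $v$. So if $A_{ij}$ has infinite rank, there is always a new independent piece whose value has nonzero first coordinate.

Let $W_{ij}$ be the set of limits of values of pieces $(u_n,v_n)$ with $u_n,v_n\to0$ weakly. It is a linear subspace of $\mathbb R^2$. Indeed, one may scale $u_n$, and one may add two such sequences after passing to a sufficiently sparse subsequence of one of them. Moreover,
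$$(d,d')\perp W_{ij}\iff dA_{ij}+d'A_{ji}^*\text{ is compact}. \tag{5.1}$$

A *scheme* is a problem in which each agent belongs to a player and has, as its field, the gradient of its cost in its own variable. This cost is a regular function $\theta_\nu(x_\nu)$ plus terms coming from finitely many *links*.

A link joins agents $\nu,\nu'$ of distinct players $i,j$. It consists of a space $E$, bounded linear *port maps* $P,P'$ into $E$, and a nonzero pair $(a,b)$. It adds $a\langle Px_\nu,P'x_{\nu'}\rangle$ to the cost of $\nu$, and $b\langle Px_\nu,P'x_{\nu'}\rangle$ to the cost of $\nu'$. There are two kinds.

- In an *infinite link*, $E=\ell^2$ and $(a,b)\in W_{ij}$.
- In a *scalar link*, $E=\mathbb R$ and $(a,b)$ is the value of a piece. The pieces of distinct scalar links must be independent.

**Lemma 5.2.** *Suppose that a scheme is obstructed, that every $\theta_\nu$ is convex on its domain, and that every agent has a port map which is bounded below. Then some game on $A$ with constant $K$ has no $\varepsilon$-Nash equilibrium for some $\varepsilon>0$. If the scheme has no shared constraint, the game is unconstrained.*

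*Proof.* For each infinite link, choose a bounded sequence of pieces $(u_n,v_n)$ whose values are all as close to $(a,b)$ as we wish. We can make all pieces of all links mutually independent. To do so, choose them one at a time, projecting a far term of a weakly null sequence onto the required subspace of finite codimension. The projection changes that term arbitrarily little.

The assignments $e_n\mapsto u_n$ and $e_n\mapsto v_n$ define isomorphic embeddings of $\ell^2$, because $(a,b)\neq0$. A scalar link similarly gives two embeddings of $\mathbb R$. For a player $i$, compose these embeddings with the port maps of its agents and add the results. This gives an isomorphic embedding $T_i$ of the product of its agents' spaces into $H_i$.

Transport the domains, the sums of the $\theta_\nu$ and the shared constraint by the maps $T_i$. Players without agents get $C_i=\{0\}$. By independence, the cost of each player is the sum of the costs of its agents, up to a bilinear error of arbitrarily small norm.

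So there is $c'>0$ such that, at every feasible point, some agent has a feasible move along which its player's cost has derivative at most $-c'$. A fraction $\tau$ of this move lowers the cost by at least $c'\tau-O(\tau^2)$, uniformly in the point. ∎

**Chains.** Let $j_0\to\dots\to j_n$ be a walk, with links of one kind and coefficients $(a_r,b_r)$ for the pairs $(j_r,j_{r-1})$. For $0<r<n$, give player $j_r$ a new agent, called a *follower*, with variable $x_r\in E$, identity port maps and individual cost $\frac{m_r}2|x_r|^2$, where $m_r>0$. The ends $x_0,x_n$ are ports of other agents, called *leaders*. Follower $r$ has the field
$$m_rx_r+a_rx_{r-1}+b_{r+1}x_{r+1}, \tag{5.2}$$
and the ports $x_0$ and $x_n$ receive the terms $b_1x_1$ and $a_nx_{n-1}$.

Let $\mathcal J$ be the tridiagonal matrix of (5.2) in the followers' variables. Suppose that the quadratic form of $\operatorname{diag}(D_r)\mathcal J$ is positive definite for some weights $D_r>0$. Then the fields (5.2) have a unique common zero $\bar x$, which is linear in $(x_0,x_n)$. As the followers' domains we take balls containing all possible values of $\bar x_r$.

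Test the followers' gaps at $\bar x$ and add them with the weights $D_r$. This shows that $x_r-\bar x_r\to0$ along every stationary sequence. So, in proving that a scheme is obstructed, we may replace the followers by $\bar x$.

Positive definiteness always holds when the $m_r$ are large. By Cramer's rule, the ports $x_0$ and $x_n$ then receive, respectively,
$$s_0x_0+\omega\Big(\prod_rb_r\Big)x_n\qquad\text{and}\qquad s_nx_n+\omega\Big(\prod_ra_r\Big)x_0. \tag{5.3}$$
Here $s_0,s_n$ are real numbers and $\omega=(-1)^{n-1}/\det\mathcal J\ne0$. For $n=1$ there are no followers and $\omega=1$.

Call a player *amplified* if, for each of its leaders and each $\mu>0$, one can attach followers by infinite links, through a port map that is bounded below, whose only effect is to add $-\mu x_\nu$ to the leader's field. Such a leader may be given an *arbitrary* regular individual cost $\theta_\nu$. Indeed, we replace $\theta_\nu$ by $\theta_\nu+\frac\mu2|\cdot|^2$, which is convex on the domain for large $\mu$, and attach these followers.

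**Lemma 5.3.** *If $W_{ij}$ contains a vector with two negative coordinates, then $i$ and $j$ are amplified. Every component that fails* (Z) *contains an amplified player.*

*Proof.* Let $(a,b)\in W_{ij}$ with $a,b<0$. Link the port $x_0=Px_\nu$ of a leader of $i$ to one follower of $j$ with cost $\frac{|b|}2|x_1|^2$. Then $\bar x_1=x_0$, and the leader receives $aP^*Px_\nu$. Taking for $P$ a suitable multiple of an isometry proves the first claim for $i$, and by symmetry for $j$.

Now let $J$ be a cluster without the weights required in (Z). We may assume that no $W_{ij}$ with $i,j\in J$ contains a vector with two negative coordinates. For each essential arc $j\to i$ in $J$, the space $W_{ij}$ is then the line spanned by $(-1,\rho_{ij})$ for some $\rho_{ij}\ge0$. If $\rho_{ij}>0$, the reverse arc is essential and $\rho_{ji}=1/\rho_{ij}$.

Suppose that the product of the $\rho$'s is at least $1$ along every closed essential walk in $J$. Then all $\rho_{ij}$ are positive, and reversing the walks shows that all these products equal $1$. So $\rho_{ij}=d_i/d_j$ for some positive weights. By (5.1), this contradicts the choice of $J$.

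Hence some closed essential walk $j_0\to\dots\to j_n=j_0$ has ratios $\rho_1,\dots,\rho_n$ with $\prod\rho_r<1$. We can therefore choose $t_r>0$ such that
$$m_r:=t_r-\rho_{r+1}t_{r+1}>0\qquad\text{for all } r \text{ modulo } n .$$
Use the chain with $(a_r,b_r)=t_r(-1,\rho_r)$, these $m_r$, and $x_0=x_n=Px_\nu$.

Take weights $D_r=(\rho_r+\epsilon)D_{r-1}$. The mixed coefficient $D_ra_r+D_{r-1}b_r=-\epsilon t_rD_{r-1}$ has modulus at most $t_r\sqrt{\epsilon D_{r-1}D_r}$. So the positive definiteness condition holds for small $\epsilon$. The common zero of (5.2) is $\bar x_r=Px_\nu$, and the leader receives $-m_nP^*Px_\nu$. Thus $j_0$ is amplified. ∎

**Lemma 5.4.** *Assume the rank condition of Theorem 5.1. Let $I$ be a component without a signed potential, and let $p\in I$. Then there is a closed walk from $p$ to $p$, carrying independent pieces with nonzero values $(a_r,b_r)$, such that $\prod a_r\ne\prod b_r$.*

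*Proof.* Suppose first that, for some arc $j\to i$ in $I$, the operator $A_{ij}$ is not a scalar multiple of $A_{ji}^*$. Choose two pieces for $(i,j)$ whose values span the same subspace of $\mathbb R^2$ as all values do. No relation $a=\rho b$ holds for both of them.

Take a closed walk from $p$ that contains this arc. On its other steps choose pieces with $a_r\ne0$, independent of each other and of the two given pieces. One of the two given pieces then yields $\prod a_r\ne\prod b_r$.

Otherwise $A_{ij}=\rho_{ij}A_{ji}^*$ with $\rho_{ij}\ne0$ on every arc of $I$. If the product of the $\rho$'s were $1$ along every closed walk from $p$, we could write $\rho_{ij}=d_j/d_i$ and obtain a signed potential. So some such walk has product different from $1$. Any independent pieces with $a_r\neq0$ along it have the required property. ∎

### 5.3. Games without approximate equilibria

We now prove the "only if" parts of Theorem 5.1. Let $I$ be a component that fails (Z). By Lemma 5.3, it contains an amplified player $p$. In each of three cases we construct an obstructed scheme, and Lemma 5.2 then applies.

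*Case 1: $I$ has no signed potential.* Take the walk of Lemma 5.4, with scalar links. Attach its two ends to two real coordinates of one leader of $p$. By (5.3), these coordinates receive a nonsymmetric linear field.

Naming the coordinates $s,t$ in the appropriate order, we can write this field as the gradient of a quadratic form plus $(0,\kappa s)$, with $\kappa>0$. Since $p$ is amplified, its individual cost may be chosen to cancel the quadratic form and to add $\kappa\theta$, with $\theta$ as in Proposition 4.1. The resulting scheme is obstructed and has no shared constraint.

In the other two cases $I$ has a signed potential $(d_i)$. Along any walk $j_0\to\dots\to j_n$ we then have $d_{j_r}a_r=d_{j_{r-1}}b_r$. If all $a_r\ne0$, this gives
$$\prod a_r\Big/\prod b_r=d_{j_0}/d_{j_n}. \tag{5.4}$$
So if the ends of the walk have opposite signs, the two mixed coefficients in (5.3) have opposite signs. After changing the sign of one link if necessary, the port $x_0$ receives $s_0x_0+\beta x_n$ and the port $x_n$ receives $s_nx_n-\beta'x_0$, where $\beta,\beta'>0$.

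*Case 2: $I$ has a signed potential but fails* (S). Some cluster contains an essential arc between positive players and an essential arc between negative players. By the first claim of Lemma 5.3, the endpoints of both arcs are amplified.

Join a positive endpoint to a negative endpoint by an essential walk with infinite links. Attach the ends of this chain to the variables $y'$ and $\lambda$ of the two agents in Proposition 4.2. Give these leaders the individual costs
$$\beta\theta_1-\tfrac{s_0}2|y'|^2\qquad\text{and}\qquad\beta'\theta_2-\tfrac{s_n}2|\lambda|^2 .$$
Their fields become positive multiples of those in Proposition 4.2. The scheme is obstructed and has no shared constraint. Cases 1 and 2 prove part 1.

*Case 3: $I$ has a signed potential but fails* (P). Both signs occur, so some $q\in I$ has the sign opposite to that of $p$. Join $p$ to $q$ by a walk with independent scalar links and all $a_r\ne0$.

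Apply Proposition 4.3 with $\kappa=s_n/\beta'$, and attach the ends of the chain to its variables $r$ and $y$. Give the leader of $p$ the individual cost $\beta\theta-\frac{s_0}2r^2$, give the leader of $q$ the individual cost $0$, and impose the shared inequality. The scheme is obstructed. Cases 1 and 3 prove part 2, and Theorem 5.1 follows. ∎

We close the section with an example that separates the conditions.

**Example 5.5.** Let all $H_i=\ell^2$, and let $T$ be a bounded operator of infinite rank. Consider four players on a path, with
$$A_{12}=A_{21}=\mathrm{Id},\qquad A_{23}=T,\quad A_{32}=-T^*,\qquad A_{34}=A_{43}=\mathrm{Id},$$
and all other couplings zero. The teams $\{1,2\}$ and $\{3,4\}$ play a zero-sum game, with signed potential $(1,1,-1,-1)$. Conditions (Z) and (P) fail.

If $T$ is compact, there are two clusters and (S) holds. Every unconstrained game then has $\varepsilon$-Ekeland equilibria for all $\varepsilon>0$. If $T=\mathrm{Id}$, there is one cluster and (S) fails. Some unconstrained game then has no $\varepsilon$-Nash equilibrium for small $\varepsilon$, although deleting any one player restores existence for all unconstrained games.

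Finally, delete player 4. For every $T$, all unconstrained games of the remaining three players have approximate equilibria. Yet one of them loses its approximate equilibria when a single shared linear inequality is imposed.

## Concluding remarks

For bilinear couplings in Hilbert spaces, each zero or of infinite rank, we have determined how far Ekeland's principle extends to convex games with any number of players. The answer depends on whether constraints may be dictated: the two-team class (S) is available for unconstrained games, while shared constraints leave only (Z) and (P). The rank assumption was used only to choose independent scalar links. Networks that contain couplings of finite positive rank and fail our sufficient conditions are not decided here.
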